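# NONLINEAR LEAST SQUARES — A SHORT PROOF OF OSBORNE'S THEOREM ON THE LEVENBERG ALGORITHM

Claude

*Autonomous unpublished manuscript*

## Abstract

In 1976 Osborne gave a rule for raising and lowering the parameter $\gamma$ in the Levenberg algorithm, together with a global convergence theorem. If the scaling matrices and their inverses are uniformly bounded, and the Hessian of the sum of squares is bounded on bounded sets, then every finite limit point of the iterates is stationary. We prove this directly from Pythagoras' theorem, Taylor's theorem and one geometric series. The series shows that a large value of $\gamma$ requires a large Hessian within distance $O(1/\gamma)$ of the current iterate. This bounds $\gamma$ explicitly on bounded sets, and supplies a step missing from the original argument. The iterates are not assumed to be bounded.

## 1. Introduction

Let $f:\mathbb R^p\to\mathbb R^n$ be continuously differentiable. We are concerned with the minimisation of

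$$F(x)=\|f(x)\|^2 \tag{1.1}$$

by the method of Levenberg [5], Marquardt [6] and Morrison [8]. At the point $x_i$ write $f_i=f(x_i)$, and let $A_i$ be the Jacobian of $f$, so that $\nabla F(x_i)=2f_i^TA_i$. Given $\gamma\ge0$, the correction $h=h_i(\gamma)$ minimises the Euclidean norm of

$$r=\begin{bmatrix}f_i\\0\end{bmatrix}+Mh,\qquad M=\begin{bmatrix}A_i\\ \gamma B_i\end{bmatrix}. \tag{1.2}$$

Throughout, the $p\times p$ matrices $B_i$ satisfy $\|B_i\|\le1$ and $\|B_i^{-1}\|\le\alpha$ in the spectral norm.

*Remark (i)*

Nothing is assumed about the rank of $A_i$. If $\gamma=0$ and there are several minimisers, the shortest is taken.

Osborne [9] accepts a correction when the actual decrease in $F$ is at least a fixed multiple of the predicted one, and adjusts $\gamma$ according to the outcome. His convergence theorem has four parts.

- If the accepted values $\gamma_i$ are bounded, then all limit points are stationary.
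- The test can always be passed.
- If his algorithm produces unbounded $\gamma_i$, then $\nabla^2F$ is unbounded.
- If $\nabla^2F$ is bounded on bounded sets, then all finite limit points of the algorithm are stationary, whether or not the $\gamma_i$ are bounded.

These are Theorems 2.1, 2.2, 2.3 and Corollary 2.1 of [9]. Each is contained in the statement with the same number below.

The difficulty lies in the last part. The argument in [9] asserts that $\gamma_i$ is bounded along a convergent subsequence, on the ground that the Hessian would otherwise be unbounded at a finite point. However, a large Hessian has been found only near iterates at which the test *fails*. Since $\gamma$ is handed on from one iteration to the next, a large value on the subsequence might have been inherited from a failure far away.

Later work on related methods deals with inherited values in three ways. One is to assume a global Lipschitz condition on the gradient, as in Bergou, Diouane and Kungurtsev [1]. Another is to cap the parameter after each successful step, as in vom Dahl and Kanzow [12]. These change the hypothesis and the algorithm respectively. The third is the trust region argument (Moré [7], Eisenstat and Walker [2]), adapted to direct control of the parameter by Kanzow and Steck [3, Theorems 3.4 and 3.5]. It supposes that the gradient stays away from zero, bounds the length of the subsequent path by the decrease in $F$, and reaches a contradiction. For a proximal quasi-Newton method, boundedness of the parameter near limit points has recently been proved under a local hypothesis by vom Dahl, De Marchi and Kanzow [11].

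Our proof rests on the observation that a large $\gamma$ cannot have been inherited from far away. Steps have length $O(1/\gamma)$, and $\gamma$ has been falling geometrically since the last failure. The whole path back to that failure therefore has length $O(1/\gamma)$. This one sum takes the place of the trust region argument.

## 2. The algorithm

We first record what orthogonality says about a single correction. We then draw one conclusion from a passed test and one from a failed test. The algorithm is stated next, and the two conclusions are combined.

**LEMMA 2.1.** *For $\gamma\ge0$ put $h=h_i(\gamma)$ and $u=Mh$. Then*

$$F(x_i)-\|r\|^2=\|u\|^2=-\tfrac12\nabla F(x_i)h, \tag{2.1}$$

$$\gamma\|h\|\le\alpha\|u\|\le\alpha\|f_i\|, \tag{2.2}$$

$$\|\nabla F(x_i)\|^2\le4(\|A_i\|^2+\gamma^2)\|u\|^2. \tag{2.3}$$

PROOF. We have $\begin{bmatrix}f_i\\0\end{bmatrix}=r-u$, and $M^Tr=0$ because $r$ is a least squares residual. Hence $\|f_i\|^2=\|r\|^2+\|u\|^2$ and $\tfrac12\nabla F(x_i)=f_i^TA_i=-u^TM$. These give (2.1) and (2.3). Since $\gamma B_ih$ is the lower block of $u$, (2.2) follows too. ∎

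Fix $\sigma>0$. We say that $\gamma$ *passes* at $x_i$ if

$$F(x_i)-F(x_i+h)\ \ge\ 2\sigma\,(F(x_i)-\|r\|^2)=2\sigma\|u\|^2, \tag{2.4}$$

and that it *fails* otherwise. This is Osborne's test $\psi\ge\sigma$ with the denominator cleared. By the lemma, the denominator vanishes exactly at stationary points. There $h=0$ and every $\gamma$ passes.

**THEOREM 2.1.** *Let $x_{i+1}=x_i+h_i(\gamma_i)$, where each $\gamma_i\ge0$ passes at $x_i$. Then $F(x_i)$ is nonincreasing and convergent. If $x_i\to x^*$ along a subsequence on which $\gamma_i$ is bounded, then $\nabla F(x^*)=0$.*

PROOF. By (2.4) the nonnegative sequence $F(x_i)$ is nonincreasing. It therefore converges, and (2.4) shows that the vectors $u$ of the accepted steps tend to zero. On the subsequence $\|A_i\|^2+\gamma_i^2$ is bounded, so $\nabla F(x_i)\to0$ there by (2.3). ∎

**THEOREM 2.2.** *Let $\sigma<1$ and let $F$ be twice differentiable. At any $x_i$, every sufficiently large $\gamma$ passes. If $\gamma>0$ fails, then there is a point $\xi$ with*

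$$\|\xi-x_i\|\le\frac{\alpha\|f_i\|}{\gamma},\qquad \|\nabla^2F(\xi)\|>\frac{4(1-\sigma)}{\alpha^2}\,\gamma^2. \tag{2.5}$$

PROOF. By (2.1) and (2.2), failure implies

$$F(x_i+h)-F(x_i)-\nabla F(x_i)h\ >\ 2(1-\sigma)\|u\|^2\ \ge\ \frac{2(1-\sigma)}{\alpha^2}\,\gamma^2\|h\|^2, \tag{2.6}$$

where $\|h\|\le\alpha\|f_i\|/\gamma$. The left side is $O(\|h\|^2)$ as $h\to0$, so (2.6) cannot hold for large $\gamma$. By Taylor's theorem the left side also equals $\tfrac12h^T\nabla^2F(\xi)h$ for some $\xi$ between $x_i$ and $x_i+h$, which gives (2.5). ∎

Osborne's rule for choosing $\gamma_i$ is as follows. We write $D$ and $E$ for his decreasing and expanding factors DECR and EXPND. His exit tests only truncate the sequence, and are left to section 3.

**Algorithm**

Choose $x_1$, $t_1>0$, $0<\sigma<1$ and $0<D<1<E$. For $i=1,2,\dots$:

(i) Let $\gamma_i$ be the first of $t_i,\ Et_i,\ E^2t_i,\dots$ that passes at $x_i$.

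(ii) Put $x_{i+1}=x_i+h_i(\gamma_i)$.

(iii) Put $t_{i+1}=D\gamma_i$ if $t_i$ passed, and $t_{i+1}=\gamma_i$ otherwise.

Step (i) ends by Theorem 2.2. Define

$$c=\alpha\|f_1\|,\qquad C=c\Bigl(E+\frac1{1-D}\Bigr),\qquad \kappa=\frac{4(1-\sigma)}{\alpha^2E^2}.$$

**THEOREM 2.3.** *Let $F$ be twice differentiable. Whenever the algorithm gives $\gamma_i>t_1$, there is a point $\xi$ with*

$$\|\xi-x_i\|\le C/\gamma_i,\qquad \|\nabla^2F(\xi)\|>\kappa\gamma_i^2. \tag{2.7}$$

*In particular, if $\{\gamma_i\}$ is unbounded then so is $\nabla^2F$.*

PROOF. Only a failure raises $\gamma$, so there is a last iteration $k\le i$ at which a failure occurred. Then $\gamma_k/E$ failed at $x_k$, and the accepted values from iteration $k$ as far as iteration $i$ run

$$\gamma_k,\ \gamma_k,\ D\gamma_k,\ D^2\gamma_k,\ \dots$$

Thus $\gamma_i\le\gamma_k$, and $\gamma_i\le D^{i-1-l}\gamma_l$ for $k\le l<i$. Since $\|f_l\|\le\|f_1\|$ for all $l$, (2.2) gives

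$$\|x_i-x_k\|\le\sum_{l=k}^{i-1}\frac c{\gamma_l}\le\frac{c}{(1-D)\gamma_i}. \tag{2.8}$$

Theorem 2.2, applied to the failure of $\gamma_k/E$, provides $\xi$ with $\|\xi-x_k\|\le cE/\gamma_i$ and $\|\nabla^2F(\xi)\|>\kappa\gamma_i^2$. Adding the two distances gives (2.7). ∎

**COROLLARY 2.1.** *Let $F$ be twice differentiable, with $\nabla^2F$ bounded on bounded sets. Then $\gamma_i$ is bounded along every bounded subsequence of the iterates of the algorithm, and every finite limit point of $\{x_i\}$ is stationary.*

PROOF. Let $L$ bound $\|\nabla^2F\|$ on the ball $\|x\|\le R+C/t_1$. By (2.7),

$$\gamma_i\le\max\bigl\{t_1,\sqrt{L/\kappa}\bigr\}\qquad\text{whenever }\|x_i\|\le R .$$

Now apply Theorem 2.1. ∎

This completes the proof of all four parts.

*Remark (i)*

Several ingredients are old. Identity (2.1) and the Taylor estimate at a failure are essentially in [9]. Inequality (2.3) is the form taken here by Powell's lower bound for the predicted decrease [10]; compare [1, Assumption 2.1]. Referring an iterate to an earlier unsuccessful iteration is a familiar device in direct search (see Kolda, Lewis and Torczon [4]). Our contribution is the use of (2.8) to place the large Hessian next to the current iterate.

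*Remark (ii)*

In comparison with [9], the expansion of $h_i(\gamma)$ in inverse powers of $\gamma$ and the quoted characterisation of stationary points have gone. The single inequality (2.6) serves for both Theorems 2.2 and 2.3.

The trust region argument is the simplest complete alternative that we know. It too needs the counterparts of Theorems 2.1 and 2.2. It then needs a neighbourhood of a supposed nonstationary limit point, a second decrease estimate of the form $F(x_i)-F(x_{i+1})\ge\delta\|x_{i+1}-x_i\|$ there, a proof that the iterates are eventually trapped, and a proof that $\gamma_i$ both tends to infinity and stops increasing. Here (2.8) replaces these four steps, and yields an explicit bound as well. The saving comes from using the decrease of $\gamma$ after each immediate success. This is part of Osborne's rule, though the trust region argument can do without it.

## 3. Implementation notes

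The notes below apply the same estimates to the exit tests and to less regular models. None of them is needed for section 2.

*Note (i)*

The algorithm in [9] stops when $\|f_i\|-\|r\|<\mathrm{TOL}$ at the accepted step, or when $\gamma_i>\mathrm{GMAX}$. By (2.1),

$$(\|f_i\|-\|r\|)^2\le\|u\|^2\le2\|f_i\|(\|f_i\|-\|r\|).$$

If $\mathrm{TOL}>0$, the left inequality and (2.4) show that at most $F(x_1)/(2\sigma\,\mathrm{TOL}^2)$ iterations are completed without an exit. At the first kind of exit, the right inequality and (2.3) give

$$\|\nabla F(x_i)\|^2\le8(\|A_i\|^2+\gamma_i^2)\,\|f_i\|\,\mathrm{TOL}.$$

At the second kind, provided that $F$ is twice differentiable and $\mathrm{GMAX}\ge t_1$, Theorem 2.3 shows that $\|\nabla^2F\|$ exceeds $\kappa\,\mathrm{GMAX}^2$ somewhere within $C/\mathrm{GMAX}$ of $x_i$.

*Note (ii)*

Osborne names rational fitting as a case in which the hypothesis of Corollary 2.1 may fail. Suppose that $f$ is defined and twice continuously differentiable only on an open set $\Omega$ containing $x_1$, and count a trial point outside $\Omega$ as a failure. Then *every limit point lying in $\Omega$ is stationary.*

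To see this, put $\|\nabla^2F\|=\infty$ outside $\Omega$. Step (i) still ends, since short corrections stay in $\Omega$. Also (2.5) still holds: either the segment from $x_i$ to $x_i+h$ lies in $\Omega$, or it contains a point outside $\Omega$ which serves as $\xi$. Hence (2.7) holds. If $x_i\to x^*\in\Omega$ and $\gamma_i\to\infty$ along a subsequence, then (2.7) makes $\|\nabla^2F\|$ unbounded in every neighbourhood of $x^*$, contrary to continuity. So $\gamma_i$ is bounded along any subsequence tending to $x^*$, and the proof of Theorem 2.1 applies.

*Note (iii)*

Second derivatives can be dispensed with. *If $f$ is only continuously differentiable on $\mathbb R^p$, then step (i) still ends and every finite limit point is stationary.*

Suppose that $\gamma>0$ fails at $x_k$. Apply the mean value theorem to the first inequality in (2.6), and then use (2.2) and (2.3). This gives a point $\xi$ with $\|\xi-x_k\|\le c/\gamma$ and

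$$\|\nabla F(\xi)-\nabla F(x_k)\|>\frac{2(1-\sigma)}{\alpha}\,\gamma\|u\|\ge\frac{1-\sigma}{\alpha}\,\frac{\gamma}{(\|A_k\|^2+\gamma^2)^{1/2}}\,\|\nabla F(x_k)\|.$$

Consequently, if values $\gamma\to\infty$ fail at iterates tending to $x^*$, repetitions allowed, then $\nabla F(x^*)=0$. As nothing fails at a stationary point, step (i) ends.

Now let $x_i\to x^*$ along a subsequence. If $\gamma_i$ is bounded on a further subsequence, Theorem 2.1 applies. Otherwise $\gamma_i\to\infty$ along the subsequence. Then (2.8), which uses no second derivatives, shows that the values $\gamma_k/E\ge\gamma_i/E$ fail at iterates $x_k\to x^*$. In either case $x^*$ is stationary.
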